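# What Graph Metanetworks Can Tell About a Language Model When Tokens Have No Names

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing metanetworks can approximate every continuous property of the function computed by an MLP. Recent graph constructions extend them to complete language models and add a symmetry, the permutation of the vocabulary. We show that this symmetry removes the guarantee entirely. Any two language models without normalization shifts can be rewritten, preserving their outputs on every prompt, so that message passing cannot distinguish their graphs. For an even vocabulary this costs one block and a constant factor in width. We then find the exact threshold for higher-order metanetworks. The $k$-dimensional Weisfeiler–Leman test determines the statistics of a model's responses to prompts with at most $k-1$ distinct tokens. Yet any efficiently computable behavior can be hidden from it on all prompts that meet $k$ suitably sized token sets. Finally, one additional scalar per vocabulary node lets message passing determine the behavior of almost every model, however it is parameterized.

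## 1 Introduction

A *graph metanetwork* turns the weights of a neural network into a graph and processes it with a graph neural network [4, 5]. Wolanowsky et al. [1] give two such constructions for decoder-only language models, GMT-GL and GMT-P, with auditing as a motivating application. They prove that the graphs retain the weights up to a specified symmetry group, and leave aside how much of this information a graph neural network can use.

An auditor usually cares about a model's *behavior*, meaning its map from prompts to next-token distributions. For MLPs, the limits of message passing are harmless for such questions. A metanetwork can simulate a forward pass, so weights that it cannot distinguish compute the same function [2, 3].

That argument needs labeled inputs and outputs. In a GMT graph they are the vocabulary nodes, which are unlabeled by design. Many properties of interest, such as entropy, repetition and the existence of a prompt that forces a confident answer, do not depend on token names. **Which of these properties can a metanetwork still determine?**

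**Our approach.** We separate what a model computes from what its graph reveals. A prompt singles out some tokens, and the model can use them to read wiring that a metanetwork cannot. For message passing, one token suffices, and we use it to select between two arbitrary models. For order $k$, we build a *lock* that opens once the prompt contains a token from each of $k$ sets. Opening it lets the model recover both a secret bit and the names of its tokens.

**Contributions.** We (i) prove that message passing on GMT graphs determines no nonconstant property of behavior, for models without normalization shifts; (ii) locate the threshold for $k$-WL between $k-1$ and $k$ distinct tokens, and deduce that determining behavior on $V$ tokens takes order $\Theta(V)$; and (iii) give a symmetry-preserving node feature that repairs message passing for almost every behavior.

## 2 Related work

The closest result is due to Dayan et al. [2]. They prove that permutation-invariant metanetworks approximate all continuous function-space functionals on every compact set of MLP weights. They also prove universality for transformer weights in general position. Their negative result for invariant networks on MLPs concerns properties of the parameterization. Ours concern the computed function, apply to arbitrary pairs of behaviors, and extend to every order of the Weisfeiler–Leman (WL) hierarchy. In particular, general position cannot be assumed when the audited party chooses the architecture and weights.

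Our locks descend from the constructions of Cai, Fürer and Immerman [6] and their rigid variants [11, 12]. Those give particular indistinguishable graphs. Here the graphs must also be transformers that compute prescribed behaviors. Appendix A discusses other related work and the sources of our tools.

## 3 Method

We fix the setting (Section 3.1), treat message passing (Section 3.2), and then turn to higher orders (Section 3.3).

### 3.1 Models and Graphs

**Language models.** We use the architecture of [1], with vocabulary $[V]$, $L$ blocks, $H$ heads and widths $d,d_k,d_v,d_{\rm ff}$. A prompt selects rows of an embedding matrix $\mathbf E$. Each block updates the residual stream by

$$
\mathbf X\leftarrow \mathbf X+\sum_h \operatorname{softmax}\!\Big(\tfrac{\tilde{\mathbf X}\mathbf W^{q,h}(\mathbf W^{k,h})^\top\tilde{\mathbf X}^\top}{\sqrt{d_k}}\Big)\tilde{\mathbf X}\mathbf W^{v,h}\mathbf W^O_h,
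\qquad
\mathbf X\leftarrow\mathbf X+\phi(\tilde{\mathbf X}\mathbf W^1)\mathbf W^2 .
$$

Here $\tilde{\mathbf X}$ is the current stream after a layer normalization $x\mapsto\frac{x-\mu}{\sigma}\odot\gamma+\beta$, with $0/0=0$. A final normalization and an unembedding $\mathbf F$ give the logits. We write $f_w(\mathbf t)$ for the next-token distribution after the prompt $\mathbf t$. A model is *shift-free* if every $\beta$ is zero.

Attention is causally masked. Only Theorem 3 needs the mask, which the formulas in [1] omit. The activation $\phi$ is continuous, with $\phi(0)=0$, $\phi(x)-\phi(-x)=x$, and $\phi(x)\to0$ as $x\to-\infty$. This covers ReLU, GELU and SiLU.

**Graphs.** Both constructions have layers of nodes for input tokens, residual coordinates, feed-forward neurons and output tokens. Weight matrices label complete bipartite edge sets, and $\gamma,\beta$ label edges from two normalization nodes. Coupling edges join successive copies of a residual coordinate, and the two copies of a token.

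Each head has its own coupled copy $\{x^h_i\}$ of the residual coordinates. In GMT-GL, these nodes receive $\mathbf W^{q,h}(\mathbf W^{k,h})^\top$, send $\mathbf W^{v,h}\mathbf W_h^O$, and share a head node. GMT-P factors each product through an intermediate layer and has no head node. Node features record only layer and type. All our results hold for either graph, denoted $\Gamma(w)$.

**Indistinguishability.** We write $G\equiv_kG'$ if $k$-WL does not distinguish two attributed graphs, where 1-WL is color refinement. Message passing, including edge updates and global pooling, respects $\equiv_1$ [8, 10]. The relations $\equiv_k$ play the same role for higher-order networks [9, 10].

### 3.2 Message Passing

**Theorem 1 (Any two behaviors can look alike).** *Let $w^0,w^1$ be shift-free models of the same architecture, and let $q\ge2$ divide $V$. There are shift-free models $\tilde w^0,\tilde w^1$ on the same vocabulary such that*

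$$
f_{\tilde w^0}=f_{w^0},\qquad f_{\tilde w^1}=f_{w^1},\qquad \Gamma(\tilde w^0)\equiv_1\Gamma(\tilde w^1).
$$

*They have $L+1$ blocks, $2qH$ heads of unchanged dimensions, residual width $D=2qd+q^2+3$, and feed-forward width $\max\{2qd_{\rm ff},\,2D+4q(q+1)d\}$.*

The proof is in Appendix B.1. The equalities are exact for prompts of every length. For even $V$, the widths are $4d+7$ and $\max\{4d_{\rm ff},32d+14\}$. A metanetwork must give the two new models the same answer, which yields the following.

**Corollary 1.** *Let $\Psi$ be any real-valued function of behavior. On the enlarged architecture, every message-passing predictor of $\Psi$ has worst-case error at least*

$$
\tfrac12\sup_{w^0,w^1}\big|\Psi(f_{w^0})-\Psi(f_{w^1})\big|,
$$

*where the supremum is over shift-free models of the original architecture.*

This is the error that the best constant predictor makes on the original architecture.

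### 3.3 Higher-Order Metanetworks

**What is visible.** Call $s_w(t)=f_w(t)_t$ the *self-probability* of $t$. It is the probability of repeating the one-token prompt $t$.

**Theorem 2 (Prompts with few distinct tokens are visible).** *Let $w,w'$ have the same architecture.*

*(a) If $k\ge2$ and $\Gamma(w)\equiv_k\Gamma(w')$, there is a bijection $(t_1,\dots,t_{k-1},y)\mapsto(t'_1,\dots,t'_{k-1},y')$ of $[V]^k$, preserving equalities among entries, such that*

$$
f_w(t_{i_1}\cdots t_{i_p})_y=f_{w'}(t'_{i_1}\cdots t'_{i_p})_{y'}
\quad\text{for all }p\ge1\text{ and }i_1,\dots,i_p\in[k-1].
$$

*(b) Suppose the self-probabilities of $w$ are distinct. If $\Gamma(w)\equiv_2\Gamma(w')$, then $f_w$ and $f_{w'}$ agree up to a relabeling of the vocabulary. The same holds for $\equiv_1$ when self-probabilities are added as features of the token nodes.*

The proof is in Appendix B.2, which also shows that almost every $w$ satisfies the hypothesis of (b) when $V\ge3$. That hypothesis concerns behavior alone, so no reparameterization can destroy it. The added feature costs $V$ one-token forward passes and respects the symmetry group of [1].

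**What can be hidden.** Given disjoint token sets $T_1,\dots,T_n$, call a prompt *open* if it contains a token from each. A *rule of size $S$* is a ReLU network with at most $S$ neurons that maps zero-padded one-hot prompts of length at most $N$ to logits. Every logit table is a rule of some size. Every finite-precision language model evaluated in polynomial time gives a rule of polynomial size.

**Theorem 3 (Any behavior on open prompts can be hidden).** *There is an absolute constant $C$ with the following property. Let $k\ge1$, and take either*

*(a) $n=k$ and $q=Q^k$, for a prime power $Q\ge2k^2+2$; or*

*(b) $n\ge Ck$ and $q=2$.*

*Let $T_1,\dots,T_n$ be disjoint nonempty token sets with sizes divisible by $q$. Let $Z^0,Z^1$ be rules of size $S$. If $n=1$, assume $Z^c(t\cdots t)=Z^c(t)$, as holds for all models of Section 3.1.*

*For every $\varepsilon>0$ there are models $\tilde w^0,\tilde w^1$ of the same architecture, with $\operatorname{poly}(S,V,N)$ parameters, such that $\Gamma(\tilde w^0)\equiv_k\Gamma(\tilde w^1)$. On prompts of length at most $N$, the logits of $\tilde w^c$ are within $\varepsilon$ of $Z^c$ if the prompt is open, and within $\varepsilon$ of zero otherwise.*

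The proof is in Appendix B.3. Open prompts need no special password. In case (b), for a random partition of the vocabulary into $n$ equal parts, a prompt with $m$ distinct tokens is open with probability at least $1-ne^{-m/n}$.

Taking $Z^0=0$, a model that follows an arbitrary rule on open prompts is indistinguishable from one whose outputs are nearly uniform on all prompts of length at most $N$. Now let $Z^1$ always strongly favor one token. Case (a) then gives the first statement below. Case (b) with $n=\lfloor V/2\rfloor$, together with Theorem 2(a) at $k=V+1$, gives the second.

**Corollary 2.** *For every $k$, Theorem 2(a) fails for prompts with $k$ distinct tokens once $V$ is large enough. The least WL order that determines behavior up to relabeling, over all architectures with $V$ tokens, is $\Theta(V)$. The lower bound holds for models with $\operatorname{poly}(V)$ parameters.*

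## 4 Conclusions

Vocabulary symmetry changes what a metanetwork can guarantee. In the worst case, message passing determines nothing about behavior, and each further WL order reaches prompts with exactly one more distinct token. A model can escape 2-WL only by having tied self-probabilities, which an auditor can check directly.

**Limitations and future work.** Our constructions enlarge the architecture and use exact ties among weights. They do not resemble trained models, and they do not conflict with the experiments of [1]. Models with normalization shifts are covered only approximately, by Theorem 3. We have not optimized $C$. It remains open whether, for large $k$, one can hide arbitrary behavior on *all* prompts with at least $Ck$ distinct tokens.

## References

[1] Y. Wolanowsky, G. Bar-Shalom, F. Frasca, H. Maron. Graph metanetworks for transformer based language models. arXiv:2610.18471, 2026.

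[2] A. Dayan, Y. Eitan, H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.

[3] A. Navon et al. Equivariant architectures for learning in deep weight spaces. ICML, 2023.

[4] D. Lim et al. Graph metanetworks for processing diverse neural architectures. ICLR, 2024.

[5] M. Kofinas et al. Graph neural networks for learning equivariant representations of neural networks. ICLR, 2024.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[7] L. Hella. Logical hierarchies in PTIME. Information and Computation, 1996.

[8] K. Xu et al. How powerful are graph neural networks? ICLR, 2019.

[9] H. Maron et al. Provably powerful graph networks. NeurIPS, 2019.

[10] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.

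[11] Y. Gurevich, S. Shelah. On finite rigid structures. Journal of Symbolic Logic, 1996.

[12] A. Dawar, K. Khan. Constructing hard examples for graph isomorphism. arXiv:1809.08154.

[13] A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. Theoretical Computer Science, 2009.

[14] E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. JACM, 2001.

[15] A. Shamir. How to share a secret. CACM, 1979.

[16] S. Goldwasser et al. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[17] A. Kalavasis et al. Injecting undetectable backdoors in obfuscated neural networks and language models. arXiv:2406.05660, 2024.

[18] A. Draguns et al. AI models can provably hide arbitrary capabilities. arXiv:2610.13928, 2026.

[19] N. Merrill, Z. Medley. Symmetry defeats auditing. arXiv:2605.27836, 2026.

[20] S. Sarangi et al. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.

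[21] C. Qian et al. Ordered subgraph aggregation networks. NeurIPS, 2022.

[22] G. Weiss, Y. Goldberg, E. Yahav. Thinking like transformers. ICML, 2021.

[23] E. Akyürek et al. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.

[24] A. Kazemnejad et al. The impact of positional encoding on length generalization in transformers. NeurIPS, 2023.

## A Extended related work

**Evading audits.** Cryptographic constructions hide backdoors or capabilities from efficient auditors [16–18]. Our results concern a narrower class of auditors, but need no hardness assumption or secret trigger. Merrill and Medley [19] evade audits by changing bases inside attention heads. GMT-GL is invariant to such changes, yet our theorems apply to it.

**Tools.** Theorem 2 combines forward-pass simulation [3, 4] with the standard relation between node marking and higher-order WL, as in [21]. Self-probabilities are a vocabulary-equivariant form of probe features [5, 20]. The passage from locally consistent equations to WL equivalence follows [6, 13]. Our first lock uses the polynomial evaluation idea of [15]. The second is a variant of [12], analyzed by expansion as in [14]. Compiling programs into transformers [22], linearizing normalization with a large constant [23], and recovering positions from a causal mask [24] are also known ideas.

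## B Proofs of the theorems

**Notation and conventions.** We use the following characterization [6, 7]: $G\equiv_kG'$ if and only if Duplicator wins the *bijective game* with $k+1$ pebble pairs. In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. The pebbled nodes must always define a partial isomorphism of attributed graphs.

A partition is *equitable* if nodes in the same cell have equal features and equal multisets of edge labels to and from each cell. Color refinement finds the coarsest such partition. We have $G\equiv_1G'$ if their disjoint union has an equitable partition in which every cell has equally many nodes from each graph. Nodes paired in a winning position of the two-pebble game have the same stable color. We write $[\![\,\cdot\,]\!]$ for an indicator.

### B.1 Proof of Theorem 1

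**Proof overview.** We place relabeled copies of both models side by side. A new first block writes the embedding into one copy and zero into the others. The selected copy reads the rows of a small grid, while the others read its columns. Color refinement cannot tell these apart.

**Slots.** Multiply $\mathbf E$ and every $\mathbf W^O,\mathbf W^2$ on the right by $I-\mathbf 1\mathbf 1^\top/d$. This changes residual vectors only by multiples of $\mathbf 1$, which normalization removes. We may therefore assume that all residual vectors of both models have mean zero.

Choose a vocabulary permutation $\tau$ whose cycles have length $q$, and phases $a(t)\in\mathbb Z_q$ with $a(\tau t)=a(t)+1$. For each *slot* $s=(c,j)\in\{0,1\}\times\mathbb Z_q$, take a copy of $w^c$ with

$$
\mathbf E^s_{t,i}=\mathbf E^c_{\tau^jt,i},\qquad \mathbf F^s_{i,t}=\mathbf F^c_{i,\tau^jt}.
$$

In $\tilde w^c$, the slot $(c,0)$ is *live*. The residual stream has $d$ coordinates per slot, a grid of coordinates indexed by $\mathbb Z_q^2$, one constant coordinate and two padding coordinates.

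**(1) The last $L$ blocks.** Give each slot its own heads and neurons, connected only to its own coordinates. Stack the matrices $\mathbf F^s$, and multiply all normalization scales, including the final ones, by $\sqrt{d/D}$. All other weights in these blocks are zero.

Suppose the stream is a mean-zero vector in one slot and zero elsewhere. Normalization then agrees with that slot's original normalization and leaves the other coordinates zero. The other slots contribute nothing, because their values vanish and $\phi(0)=0$. It thus suffices for the first block to output $\mathbf E^s_t$ in the live slot $s$ and zero elsewhere.

**(2) A scalar decoder.** Put

$$
\Delta(y)=\phi(y+q)+(q-1)\phi(y)-q\phi(y+1).
$$

The function $\phi-\mathrm{ReLU}$ is even and vanishes at infinity. Hence $\Delta$ vanishes at infinity. Its three coefficients sum to zero, so $\lim_{r\to\infty}\int_{-r}^r\Delta$ has the same value as for ReLU, namely $(q^2-q)/2>0$. Thus $\Delta$ is nonconstant.

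Choose $y_0$ with $\Delta(y_0)$ in the interior of the range of $\Delta$. For large $K$, each entry $e$ of $\mathbf E^0,\mathbf E^1$ has a solution $\eta(e)$ of

$$
K\big(\Delta(\eta(e))-\Delta(y_0)\big)=e. \tag{1}
$$

**(3) Embedding.** Token $t$ has value $\eta(\mathbf E^s_{t,i})$ at slot coordinate $(s,i)$, value $[\![a=a(t)]\!]$ at grid coordinate $(a,b)$, and value $1$ at the constant coordinate. The sum of these entries and the sum of their squares are constant on each cycle of $\tau$.

For large $R$, we can therefore choose the two padding values, constant on each cycle, so that every embedding has mean $0$ and standard deviation $R$. Normalization with $\gamma=R\mathbf 1$ is then the identity on embeddings. We use it in the first block, whose attention weights are zero.

**(4) The first feed-forward layer.** For every coordinate $x$, two *erasers* add $-\phi(x)+\phi(-x)=-x$ to that coordinate.

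For $z\in\mathbb Z_q$, let $\rho_{s,z}$ be the sum of grid row $z$ if $s$ is live, and the sum of grid column $z$ otherwise. Its value is $q[\![z=a(t)]\!]$ in the first case and $1$ in the second.

For each slot coordinate $(s,i)$, let $y^+$ be its value and let $y^-=y_0$. For each sign $\nu=\pm1$, add the following neurons, all writing to $(s,i)$:

- $q$ *readers*, with inputs $y^\nu+\rho_{s,z}$ for $z\in\mathbb Z_q$ and output weight $\nu K$;
- one neuron with input $y^\nu+1$ and output weight $-\nu qK$.

Constants are read from the constant coordinate. The total contribution is $K(\Delta(y^+)-\Delta(y_0))$ for a live slot and zero otherwise. By (1), the block has the required output. It uses $2D+4q(q+1)d$ neurons, and we pad all blocks to equal width with zero neurons. Hence $f_{\tilde w^c}=f_{w^c}$.

**Equivalence of the graphs.** Setting the grid-to-reader weights to zero turns both models into the same model $\bar w$. The following three permutations preserve $\bar w$, with erasers following their coordinates:

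- apply $\tau$ to tokens, move slot $(c,j)$ with its heads and neurons to $(c,j-1)$, and move grid coordinate $(a,b)$ to $(a+1,b)$;
- move $(a,b)$ to $(a,b+1)$;
- move each reader index $z$ to $z+1$.

They induce automorphisms of $\Gamma(\bar w)$, so the orbits of the group they generate form an equitable partition. The grid feeding the readers is one orbit. The $q^2$ readers with fixed $(c,i,\nu)$ form another.

Now restore the grid-to-reader weights. In either model, the block between these two orbits is a $q^2\times q^2$ zero-one matrix with exactly $q$ ones in each row and column. No other label changes. Merging corresponding orbits therefore gives an equitable partition of the disjoint union, with every cell split equally. ∎

### B.2 Proof of Theorem 2

Run color refinement on the disjoint union of $\Gamma(w)$ and $\Gamma(w')$, possibly with additional token features. Call a quantity attached to nodes *visible* if it depends only on the stable color.

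**Lemma 1.** *Run the two models on prompts of equal length. Suppose that, at each position, the indicator of the prompt's token is visible. Then the output probabilities are visible at the token nodes.*

*Proof.* Visibility is preserved by pointwise operations and by sums, weighted or unweighted, along a given edge type in either direction. The embedding is such a sum. A normalization node collects the mean and variance, which each residual node reads back along with its scale and shift.

For attention, coupling edges copy $\tilde{\mathbf X}$ to the nodes $x^h_i$. In GMT-GL, these nodes also receive $\tilde{\mathbf X}\mathbf W^{q,h}(\mathbf W^{k,h})^\top$, and the head node sums products of the two to obtain each score. In GMT-P, each intermediate query–key node receives its query and key coordinates from its two sides, and each $x^h_i$ sums their products. In both cases the attention probabilities become visible at $x^h_i$, which averages its coordinate over positions. The value and output maps are weighted sums.

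Feed-forward layers, residual connections and logits follow in the same way. Finally, the last residual nodes collect the sum of the exponentiated logits and return it to the output nodes. Coupling edges pass the probabilities to the input token nodes. ∎

**Part (a).** Let Spoiler pebble tokens $t_1,\dots,t_{k-1},y$ in order. Duplicator's winning responses define a bijection of $[V]^k$ that preserves equalities. Leave the first $k-1$ pairs in place and treat them as distinct node marks. Duplicator still wins with the other two pairs, so $y$ and $y'$ have the same stable color in the marked graphs. Lemma 1 applies to every prompt written in the marked tokens.

**Part (b).** Suppose first that the graphs with self-probability features are 1-WL equivalent. Each token color then contains exactly one token from each graph, which defines a relabeling. Lemma 1 applies to every prompt and its relabeling.

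Now suppose $\Gamma(w)\equiv_2\Gamma(w')$. If a winning three-pebble position pairs tokens $t,t'$, then marking this pair and applying Lemma 1 gives $s_w(t)=s_{w'}(t')$. Duplicator's strategy therefore preserves the added features, and the first case applies. ∎

**Genericity.** Let $V\ge3$. For almost every $w$, the final normalized state $h_t$ on each one-token prompt is nonzero, since the final shift is a free parameter. Fix all weights except $\mathbf F$. For $t\ne t'$, the difference $s_w(t)-s_w(t')$ is analytic in $\mathbf F$. If column $t$ is $\lambda h_t$ and the others vanish, then $s_w(t)\to1$ as $\lambda\to\infty$, while $s_w(t')\le1/2$. The difference is thus nonzero almost everywhere.

### B.3 Proof of Theorem 3

**Proof overview.** We first reduce the theorem to a statement about programs (Lemma 2). We then construct the two locks (Lemmas 3 and 4). Finally, we write a program that opens a lock using the prompt and evaluates the selected rule.

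#### B.3.1 From programs to transformers

A *program* is a sequence of *banks*, each a finite set of *units*. A unit has a real value at each position. There is a constant unit $1$, and an input unit $I_t$ indicating that the current token is $t$. Every other bank has one of two types: its units apply ReLU to linear combinations of units in earlier banks, or they take prefix means of such combinations. Logits are linear combinations of units. We write $\kappa(u,v)$ for the coefficient of $u$ in a unit or logit $v$.

**Definition 1.** Place each bank at a *site*. Each site has a set of *shifts*, and each shift permutes the units within every bank at that site. Logits are placed and shifted like the corresponding input units. Certain pairs of shifts at different sites are declared *compatible*, while at a single site a shift is compatible only with itself. The *public* site contains the constant unit. Its only shift is the identity, which is compatible with all shifts.

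Two programs on the same banks are *locally isomorphic* if

$$
\kappa^1(\delta u,\delta'v)=\kappa^0(u,v) \tag{2}
$$

for all compatible shifts $\delta,\delta'$ at the sites of $u,v$.

A *$k$-strategy* is a nonempty family of partial assignments of pairwise compatible shifts to sites. It must be closed under restriction, and each member defined on at most $k$ sites must extend, within the family, to any further site.

**Lemma 2.** *Suppose two programs are locally isomorphic and admit a $k$-strategy. Their logits on prompts of length at most $N$ can be approximated arbitrarily well by transformers with $k$-WL equivalent graphs. The number of parameters is polynomial in the number of units.*

*Proof.* Represent each unit by two residual coordinates holding opposite values, and let $D$ be the total width. The embedding writes $\pm B$ for the constant unit, $\pm I_t$ for the inputs, and zero elsewhere.

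Use normalization scale $\sqrt{2/D}$ for the constant unit and $B\sqrt{2/D}$ for the others, with zero shifts. If the nonconstant units hold the vector $x$, normalization returns

$$
\frac{(1,x)}{\sqrt{1+\|x\|^2/B^2}}
$$

on the first coordinates of the pairs.

Give each computed bank one block with one head, taking $d_k=1$, $\mathbf W^q=\mathbf W^k=0$ and $\mathbf W^v=I$. For a bank of means, put the coefficients $\pm\kappa$ in $\mathbf W^O$. For a ReLU bank, use one neuron per unit, with input weights $B\kappa$ and output weights $\pm1/B$. Put the logit coefficients in $\mathbf F$. These coefficients read only the first coordinate of each pair, and all unused weights are zero.

As $B\to\infty$, we have $\phi(Bx)/B\to\mathrm{ReLU}(x)$ uniformly. Induction over the banks gives convergence to the program on each of the finitely many prompts.

Every graph node is indexed by a token or unit, except for normalization, head, query–key and padding nodes. Declare these public. Shifts now act on nodes through their indices.

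Duplicator maintains a member of the strategy on the sites of the pebbled nodes. When a pair is lifted, she restricts it to the at most $k$ sites still occupied. For each other site separately, she chooses an extension to that site. Her bijection applies the chosen shift at every site. After Spoiler's move, she keeps the corresponding extension.

The shifts on pebbled nodes are always compatible. They preserve node layers, signs and equality of indices, and hence all coupling edges and all weights that do not involve $\kappa$. They preserve the remaining weights by (2). ∎

#### B.3.2 Locks

**Definition 2.** Let $A$ be a vector space of size $q$ over a finite field $\mathbb F$. A *lock* consists of *checks* $e$, each with a constant $b_e\in\mathbb F$ and two *halves* $e^+,e^-$. A half is a possibly empty set of *wires*. A wire $\omega$ has a part $j(\omega)\in[n]$ and a linear form $\lambda_\omega:A\to\mathbb F$. For $\mathbf a\in A^n$, put

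$$
\Lambda(\mathbf a)_e=\sum_{\omega\in e^+\sqcup e^-}\lambda_\omega(a_{j(\omega)}).
$$

The lock is *readable* if $(\mathbf a,c)\mapsto\Lambda(\mathbf a)+cb$ is injective on $A^n\times\mathbb F$.

Its nonpublic sites are the parts $j$, with shifts $\delta_j\in A$, and the halves $g$, with shifts $\delta_g\in\mathbb F^g$. Write $\Sigma$ for the sum of a vector's entries. The only compatibility requirements are

$$
(\delta_g)_\omega=\lambda_\omega(\delta_{j(\omega)})\quad(\omega\in g),
\qquad
\Sigma\delta_{e^+}+\Sigma\delta_{e^-}=-b_e. \tag{3}
$$

**Lemma 3.** *For the parameters of Theorem 3(a), there is a readable lock with a $k$-strategy. It has $k^2+1$ checks and $k$ wires per half.*

*Proof.* Let $A$ be the space of polynomials of degree less than $k$ over $\mathbb F_Q$. Index the checks by $\{0\}\cup[k]^2$, and let $b$ be the indicator of check $0$. Give each half $g$ a different point $\xi_g\in\mathbb F_Q$. Give it one wire to each part $j$, with form $a\mapsto\alpha_{g,j}\,a(\xi_g)$.

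The checks in $[k]^2$ define a square linear system on $A^k$. Its determinant is a polynomial of degree at most one in each $\alpha_{g,j}$. This polynomial is nonzero: setting $\alpha_{(j,i)^+,j}=1$ and all other coefficients to zero gives $k$ Vandermonde blocks. Since $\mathbb F_Q$ has at least two nonzero elements, we can choose all $\alpha_{g,j}$ nonzero while keeping the determinant nonzero. These checks then determine $\mathbf a$, and check $0$ determines $c$.

Take the family of all compatible partial assignments, and suppose at most $k$ sites are assigned. A new part is subject to at most $k$ evaluations at distinct points, which interpolation satisfies. A new half has $k+1$ possible constraints, namely its $k$ entries and their sum. Each assigned site imposes at most one of them, and any $k$ can be satisfied together. ∎

**Lemma 4.** *For $n\ge2\cdot10^{10}k$ and $A=\mathbb F=\mathbb F_2$, there is a readable lock with a $k$-strategy. It has $7n$ checks and at most five wires per half.*

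*Proof.* For each $i\in[n]$, create seven rows $x_i+x_{r_1}+\dots+x_{r_4}$, drawing all $r$'s independently and uniformly. The five terms are the wires of $e^+$, and $e^-$ is empty.

*Injectivity.* Fix a nonzero $x$ of weight $m=\rho n$. Four random entries of $x$ sum to $1$ with probability at most $\min(4\rho,1/2)$. Considering the $7m$ rows with $x_i=1$ gives $\Pr[\Lambda x=0]\le(\rho/16)^m$. Since $\binom nm\le(\mathrm e/\rho)^m$, the probability of a nontrivial kernel is at most $\sum_{m\ge1}(\mathrm e/16)^m<1/4$.

*Expansion.* Fix $m$ rows. Expose their fixed indices and then their $4m$ random indices. Each draw repeats an earlier index with conditional probability at most $5m/n$. With $r$ repeats, at least $4m-2r$ indices occur exactly once. So the sum of the rows can have weight at most $m$ only if $r\ge3m/2$. For $m\le10^{-9}n$, a union bound over the sets of $m$ rows gives

$$
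\Big(\frac{7\mathrm en}{m}\Big)^m2^{4m}\Big(\frac{5m}n\Big)^{3m/2}\le\big(3500\sqrt{m/n}\big)^m .
$$

These bounds sum to less than $1/4$. We may thus fix an injective $\Lambda$ for which every sum of $m$ rows, with $1\le m\le10^{-9}n$, has weight greater than $m$. Any $b$ outside its image makes the lock readable.

*The strategy.* Put $u=5(k+1)$, so that $2u\le10^{-9}n$. For $U\subseteq[n]$ with $|U|\le u$, consider the sets of at most $u$ rows whose sum is supported in $U$. By expansion, they are closed under symmetric difference and have distinct sums. Their sums form a subspace $R_U\subseteq\mathbb F_2^U$, on which summing the corresponding $b_e$ defines a linear function.

Call $x\in\mathbb F_2^U$ *good* if pairing with $x$ agrees with this function on $R_U$. For $U\subseteq U'$ with $|U'|\le u$, we have $R_U=R_{U'}\cap\mathbb F_2^U$. Good assignments therefore restrict to good assignments. They also extend, because linear functions on $\mathbb F_2^U$ and $R_{U'}$ that agree on the intersection have a common extension. The empty assignment is good.

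Any $k+1$ sites involve a set $U$ of at most $u$ parts, directly or through wires. For good $x$, assign $\delta_j=x_j$ and $(\delta_g)_\omega=x_{j(\omega)}$. These assignments satisfy (3) and form a $k$-strategy. ∎

#### B.3.3 The program

Fix the appropriate lock. Identify each $T_j$ with a disjoint union of copies of $A$. This gives each $t\in T_j$ a phase $a(t)$ and translates $t+x$ for $x\in A$. Its input unit is placed at site $j$. Tokens outside the sets $T_j$ are public.

We use standard constant-size gadgets. The product of two bits is $\mathrm{ReLU}(x+x'-1)$. The product of a bit $x$ and a real $z$ with $|z|\le K$ is

$$
\mathrm{ReLU}(z-K(1-x))-\mathrm{ReLU}(-z-K(1-x)).
$$

The bit $\Diamond x$, meaning that $x$ has equaled $1$ at some position so far, is $1-\mathrm{ReLU}(1-N\bar x)$, where $\bar x$ is the prefix mean. Three ReLUs test whether a quantity with finitely many possible values equals a given value. Every named quantity and product gets its own units, with reals stored as positive and negative parts.

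**(1) Collect the prompt.** The public bit $[\![\sum_t\Diamond I_t=1]\!]$ says that the prefix is constant. Its prefix mean at position $p$ is $\theta_p=\min(1,r/p)$, where $r$ is the length of the initial run of equal tokens. For each fraction $\theta\in(0,1]$ with denominator at most $N$, compute

$$
R_{\theta,t}=\Diamond\big([\![\theta_p=\theta]\!]\,I_t\big).
$$

The public bits $\sum_tR_{\theta,t}$ list the values that have occurred. The largest one below $1$ is $r/(r+1)$, which determines $r$. If there is none, use $r=1$. Then

$$
P_{i,t}=\sum_{r'}[\![r=r']\!]\,R_{\min(1,r'/i),\,t}
$$

is the zero-padded one-hot prompt, except that a constant prompt is shortened to one token. For $n\ge2$ such a prompt is not open, and for $n=1$ shortening does not change $Z^c$.

**(2) Choose one token per part.** The public bits $\sum_{t\in T_j}P_{i,t}$ determine whether the prompt is open. They also give the first position $i_j$ with a token in $T_j$. Compute

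$$
m_{j,a}=\sum_i\ \sum_{t\in T_j:\,a(t)=a}[\![\text{open and }i_j=i]\!]\,P_{i,t}.
$$

On an open prompt, $m_j$ is the one-hot encoding of a phase $a_j$. Otherwise it is zero.

**(3) Read the lock.** For each half $g$ and $v\in\mathbb F^g$, each check $e$, and $z,z',y\in\mathbb F$, program $c$ computes

$$
\begin{aligned}
G_{g,v}&=\mathrm{ReLU}\Big(1-|g|+\sum_{\omega\in g}\ \sum_{a:\,\lambda_\omega(a)=v_\omega}m_{j(\omega),a}\Big),\\
J_{e,z,z'}&=\mathrm{ReLU}\Big(-1+\sum_{\Sigma v=z}G_{e^+,v}+\sum_{\Sigma v=z'}G_{e^-,v}\Big),\\
Y_{e,y}&=\sum_{z+z'+cb_e=y}J_{e,z,z'}.
\end{aligned}
$$

The last line is the only difference between the two programs. The units $Y$ are public bits, and on open prompts they encode $\Lambda(\mathbf a)+cb$. Since the lock is readable, a fixed linear map over $\mathbb F$ recovers $(\mathbf a,c)$. Evaluate it with a Boolean circuit on public units.

**(4) Locate phase zero.** Using the decoded phases, compute

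$$
o_{j,x}=\sum_{a'}[\![\text{open and }a_j=a']\!]\,m_{j,x+a'}.
$$

This equals $[\![x=0]\!]$ on open prompts and zero otherwise.

**(5) Evaluate the rule.** For $t\in T_j$, compute the public units

$$
\hat P_{i,t}=\sum_xo_{j,x}P_{i,t+x}.
$$

For public tokens, put $\hat P_{i,t}=P_{i,t}$. On open prompts, $\hat P=P$. Evaluate both rules on $\hat P$ using public units, and let $Z$ be the output selected by the decoded bit $c$. The logit of $y\in T_j$ is

$$
\sum_xo_{j,x}Z_{y-x},
$$

and that of a public token is $[\![\text{open}]\!]Z_y$. Program $c$ thus outputs $Z^c$ on open prompts and zero otherwise. Its size is polynomial, since $|A|\le V$ and each half has at most $\max(q,32)$ units.

**Local isomorphism.** Outside step (3), each unit is public or belongs to one part, and no unit of one part reads a unit of another. A shift $\delta_j$ is added to the following indices of the units at site $j$:

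- $t$ in step (1), and $t,a$ in step (2);
- $x$ in step (4) and in the products $o_{j,x}P_{i,t+x}$;
- both $x$ and $y$ in the products $o_{j,x}Z_{y-x}$, and $y$ in the logits.

Every defining formula is preserved. In particular, public units read part $j$ only through sums over whole orbits, and the public index $y-x$ does not move.

In step (3), place $G_{g,v}$ at site $g$, with $v\mapsto v+\delta_g$. The first condition in (3) preserves its coefficients from $m$. Place $J_{e,z,z'}$ at site $e^+$, with

$$
(z,z')\mapsto\big(z+\Sigma\delta_{e^+},\ z'-b_e-\Sigma\delta_{e^+}\big).
$$

This preserves its coefficients from $G_{e^+}$, and the second condition in (3) preserves those from $G_{e^-}$. It also decreases $z+z'$ by $b_e$, so it carries the coefficients of $Y$ in program $0$ to those in program $1$. Hence (2) holds, and Lemma 2 completes the proof. ∎

**Without the causal mask.** Corollary 2 needs only rules $Z^c$ that ignore their input, so the prompt need not be collected. Means, and hence $\Diamond$, now range over all positions. Call a prompt open if exactly one phase occurs in each $T_j$, and set $m_{j,a}=[\![\text{open}]\!]\,\Diamond\big(\sum_{t\in T_j:\,a(t)=a}I_t\big)$. Steps (3) and (4), the logits, and the equivalence proof are unchanged. A prompt with one token from each part is still open, so Corollary 2 also holds for unmasked attention.
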